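# A Short Proof of the Lower Bounds for Passive and Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the lower bounds of Raginsky and Rakhlin for passive and active learning in terms of Alexander's capacity function. The original proof relies on a constant-weight code that is large, separated and balanced. We use no code. Our hard class hides one point in each row of a grid, so the number of points found by blind guessing is binomial. Markov's inequality and $\log u\le u-1$ then give all the bounds, with an explicit constant and over the full range of parameters.

## 1 Introduction

A learner who sees only noise can do no better than guess. For a suitable class of classifiers, this observation accounts for the lower bounds of Raginsky and Rakhlin [13]. Hide one positive point in each row of a $d\times m$ grid. An accurate learner must locate three quarters of these points, whereas a blind guess does so with probability at most $m^{-d/12}$. The learner must therefore distinguish the true labels from pure noise, and only observations that hit a hidden point help it to do so. The passive and active bounds differ only in how often such hits occur.

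**Active and passive learning.** Let $(X,Y)\in\mathcal X\times\{0,1\}$ have distribution $P$, with marginal $\Pi$ on $\mathcal X$ and regression function $\eta(x)=P(Y=1\mid X=x)$. A passive learner receives independent copies of $(X,Y)$. An active learner chooses the distribution of each instance in light of the earlier data. Both compete with the Bayes classifier $f^*=\mathbf 1_{\{2\eta\ge1\}}$, and the excess risk of a classifier $f$ is

$$E_P(f)=P(f(X)\ne Y)-P(f^*(X)\ne Y)=\mathbb E\big[|2\eta(X)-1|\,\mathbf 1_{\{f(X)\ne f^*(X)\}}\big].\tag{1}$$

Massart's noise condition with margin $h$ requires $|2\eta-1|\ge h$ everywhere.

**Alexander's capacity function.** Given a class $\mathcal F$, let $D_\varepsilon(f^*)$ be the union of the sets $\{f\ne f^*\}$ over all $f\in\mathcal F$ with $\Pi(f\ne f^*)\le\varepsilon$. The capacity function [1, 7] is

$$\tau(\varepsilon;f^*,\Pi)=\Pi(D_\varepsilon(f^*))/\varepsilon .$$

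It governs the passive upper bounds of Giné and Koltchinskii [7], and its supremum is Hanneke's disagreement coefficient [8]. The theorems of [13] show that neither kind of learner can avoid a dependence on it.

**Comparison to known proofs.** The only proof of these theorems that we know is the original one. Like the passive bound of Massart and Nédélec [11] for rich classes, it reduces learning to testing among the elements of a packing. For active learning, the packing must also use all coordinates almost equally often. This is supplied by [13, Lemma 4], whose proof is deferred to a supplement. Later passive bounds of Zhivotovskiy and Hanneke [14] use packings as well. Hanneke and Yang [9, Appendix A.2] import the argument of [13] for $d=1$, noting that singletons then serve as the packing.

From [13] we keep the use of both directions of the Kullback–Leibler divergence and the choice of auxiliary label distributions. Avoiding packings in Fano's method is also an established idea. See Duchi and Wainwright [5], who use it to avoid packings with prescribed covariance, the general forms in [4, 6], and the interactive forms in [2, 3]. Priors with one spike per block are standard in sparse estimation [10], and our class is a product of $d$ singleton problems of the kind used in [9].

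Our contribution is to combine these ideas so that no combinatorial work remains. Even a packing-free Fano inequality, applied to the class of all $d$-subsets used in [13], would leave a ratio of Hamming volumes to estimate uniformly in the capacity. On the grid, that estimate becomes one binomial moment, and balance is automatic. The proof also needs no reduction to testing, data processing inequality or convexity bound for mixtures, and it invokes none of the cited results.

## 2 Setup and main results

We work in the setting of [13]. The space $\mathcal X$ is countably infinite, logarithms are natural, and $[k]=\{1,\dots,k\}$. Every capacity function satisfies $\tau(\varepsilon)\le1/\varepsilon$, and $\tau(\varepsilon)\ge2$ is a standing assumption of [13]. We use no other property of $\tau$.

**Definition 1.** *The family $\mathfrak P(\Pi,\mathcal F,h,\tau,\varepsilon)$ consists of the distributions with marginal $\Pi$ that satisfy Massart's condition with margin $h$ and have $f^*\in\mathcal F$ and $\tau(\varepsilon;f^*,\Pi)=\tau(\varepsilon)$.*

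**Definition 2.** *At each time $t\in[n]$, an $n$-step learning scheme draws $X_t$ from a distribution $\Pi^{(t)}(\cdot\mid X^{t-1},Y^{t-1})$ and receives $Y_t\sim\mathrm{Bernoulli}(\eta(X_t))$. It then outputs $\widehat f_n=\psi(X^n,Y^n)\in\mathcal F$. An active scheme may use arbitrary kernels $\Pi^{(t)}$, while a passive scheme has $\Pi^{(t)}\equiv\Pi$.*

**Definition 3.** *A scheme $(\varepsilon,\delta)$-learns a family with margin $h$ if, for every $P$ in the family, the event $E_P(\widehat f_n)\ge\varepsilon h$ has probability at most $\delta$.*

The following are Theorems 1 and 2 of [13], with the constants made explicit. Throughout, $c=1/320$.

**Theorem 1** (Passive learning). *Let $d\ge48$, $\varepsilon\in(0,1]$ and $2\le\tau(\varepsilon)\le1/\varepsilon$. There are a distribution $\Pi$ and a class $\mathcal F$ of VC dimension $d$ such that the following hold for all $\delta\in(0,1/2)$.*

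*(1) If $K>1$ and $h\in(0,1-K^{-1}]$, every $n$-step passive scheme that $(\varepsilon/2,\delta)$-learns $\mathfrak P(\Pi,\mathcal F,h,\tau,\varepsilon)$ has*

$$n\ge c\,\frac{(1-\delta)d\log\tau(\varepsilon)+\log\frac1\delta}{K\varepsilon h^2}.\tag{2}$$

*(2) Every $n$-step passive scheme that $(\varepsilon/2,\delta)$-learns $\mathfrak P(\Pi,\mathcal F,1,\tau,\varepsilon)$ has*

$$n\ge c\,\frac{(1-\delta)d}{\varepsilon}.\tag{3}$$

**Theorem 2** (Active learning). *Take $d,\varepsilon,\tau,\Pi,\mathcal F$ as in Theorem 1. If $\delta\in(0,1/2)$, $K>1$ and $h\in(0,1-K^{-1}]$, every $n$-step active scheme that $(\varepsilon/2,\delta)$-learns $\mathfrak P(\Pi,\mathcal F,h,\tau,\varepsilon)$ has*

$$n\ge c\,\frac{(1-\delta)d\log\tau(\varepsilon)+\tau(\varepsilon)\log\frac1\delta}{Kh^2}.\tag{4}$$

**Remark 1.** The explicit estimates in [13] involve $\log(\tau(\varepsilon)/6)$ and $\log(1/(4\delta))$, which are positive only for $\tau(\varepsilon)>6$ and $\delta<1/4$. They are derived for even $d$ and integer $d\tau(\varepsilon)$. The proof below needs none of these restrictions.

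Section 3 gives two short facts about divergences, and Section 4 applies them to the grid.

## 3 Information-theoretic framework

For distributions $\mu,\nu$ on a countable set, write $D(\mu\|\nu)=\mathbb E_\mu\log(\mu/\nu)$. The first lemma is a Fano-type inequality with no additive constant. Its proof is the usual Donsker–Varadhan argument with a two-valued test function. For related inequalities, see [12] and [6, Section 4.2].

**Lemma 1.** *If $s\in(0,1)$ and $\nu(B)\le s^2$, then $D(\mu\|\nu)\ge(\mu(B)-s)\log\frac1s$.*

*Proof.* We may assume that the divergence is finite. Let $g=1/s$ on $B$ and $g=1$ elsewhere. Using $\log u\le u-1$ in the first and last inequalities,

$$\mu(B)\log\tfrac1s-D(\mu\|\nu)=\mathbb E_\mu\log\frac{g\nu}{\mu}\le\mathbb E_\nu g-1=\big(\tfrac1s-1\big)\nu(B)\le s(1-s)\le s\log\tfrac1s.\qquad\square$$

Now fix a scheme, a finite family of classifiers $\{f_\theta\}$ and a function $q:\mathcal X\to[0,1]$. We define two laws for $(\theta,X^n,Y^n)$. In both, $\theta$ is drawn uniformly and the scheme is then run.

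- Under $\mathbb P$, the labels have regression function $\eta_\theta=\frac{1-h}2+hf_\theta$.
- Under $\mathbb Q$, the labels have regression function $q$. Hence $\theta$ is independent of $(X^n,Y^n)$, even if the scheme is active.

The prior and the kernels $\Pi^{(t)}$ cancel in the likelihood ratio, leaving

$$\frac{\mathbb P}{\mathbb Q}=\prod_{t:\,Y_t=1}\frac{\eta_\theta(X_t)}{q(X_t)}\prod_{t:\,Y_t=0}\frac{1-\eta_\theta(X_t)}{1-q(X_t)}.\tag{5}$$

**Choice of $\mathbb Q$.** When $h<1$, we let the labels under $\mathbb Q$ be pure noise. Both divergences are then controlled by the number of hits, $H=\sum_{t=1}^nf_\theta(X_t)$.

**Lemma 2.** *If $0<h\le1-K^{-1}$ and $q\equiv\frac{1-h}2$, then*

$$D(\mathbb P\|\mathbb Q)\le2Kh^2\,\mathbb E_{\mathbb P}H,\qquad D(\mathbb Q\|\mathbb P)\le2Kh^2\,\mathbb E_{\mathbb Q}H.$$

*Proof.* Put $\lambda=\log\frac{1+h}{1-h}\le\frac{2h}{1-h}\le2Kh$. By (5),

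$$\log(\mathbb P/\mathbb Q)=\lambda\sum_{t=1}^nf_\theta(X_t)(2Y_t-1).$$

Given $(\theta,X_t)$ with $f_\theta(X_t)=1$, the mean of $2Y_t-1$ is $h$ under $\mathbb P$ and $-h$ under $\mathbb Q$. The two divergences therefore equal $\lambda h\,\mathbb E_{\mathbb P}H$ and $\lambda h\,\mathbb E_{\mathbb Q}H$. $\square$

## 4 Proofs of Theorems 1 and 2

**The grid.** Abbreviate $\tau=\tau(\varepsilon)$, and set $m=\lfloor\tau\rfloor\ge2$ and $w=\varepsilon\tau/(dm)$. Then

$$m\le\tau\le\tfrac32m\le m^2,\qquad\varepsilon\le dw\le\tfrac32\varepsilon.\tag{6}$$

Identify $G=[d]\times[m]$ with a subset of $\mathcal X$. Let $\Pi$ give mass $w$ to each point of $G$ and mass $1-\varepsilon\tau$ to one other point. For $\theta\in[m]^d$, let $f_\theta$ be the indicator of $\{(i,\theta_i):i\in[d]\}$, and put $\mathcal F=\{f_\theta:\theta\in[m]^d\}$.

This class shatters $[d]\times\{1\}$. A shattered set must lie in $G$ and cannot contain two points of one row, so the VC dimension is $d$.

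Changing $\theta_i$ to another value $j$ changes $f_\theta$ exactly at $(i,\theta_i)$ and $(i,j)$, a set of mass $2w\le3\varepsilon/d\le\varepsilon$. Thus $D_\varepsilon(f_\theta)=G$, and $\tau(\varepsilon;f_\theta,\Pi)=\tau$. The distribution $P^\theta$ with marginal $\Pi$ and regression function $\eta_\theta$ has margin $h$ and Bayes classifier $f_\theta$, so it belongs to $\mathfrak P(\Pi,\mathcal F,h,\tau,\varepsilon)$.

**Lemma 3.** *Let $h\in(0,1]$ and $\delta\in(0,1/2)$. If the scheme $(\varepsilon/2,\delta)$-learns $\mathfrak P(\Pi,\mathcal F,h,\tau,\varepsilon)$, then for every $q$,*

$$(1-\delta)d\log m\le48\,D(\mathbb P\|\mathbb Q),\qquad\log\tfrac1\delta\le9\,D(\mathbb Q\|\mathbb P).$$

*Proof.* Write $\widehat f_n=f_{\widehat\theta}$. Let $R=|\{i:\widehat\theta_i=\theta_i\}|$ be the number of correct rows, and let $A=\{R>3d/4\}$. By (1) and (6), outside $A$ the excess risk is $2hw(d-R)\ge\varepsilon h/2$. Hence $\mathbb P(A^c)\le\delta$.

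Under $\mathbb Q$, the uniform vector $\theta$ is independent of $\widehat\theta$, so $R\sim\mathrm{Binomial}(d,1/m)$. Markov's inequality gives

$$\mathbb Q(A)\le m^{-3d/4}\,\mathbb E_{\mathbb Q}m^R=m^{-3d/4}\big(2-\tfrac1m\big)^d\le m^{-d/12}\le\tfrac1{16}.\tag{7}$$

Here we used $d\ge48$ and $(2-1/m)^3\le m^2$. The latter follows from $27/8\le4$ when $m=2$, and from $8\le9$ when $m\ge3$.

Apply Lemma 1 to $A$ with $s=m^{-d/24}\le\frac14\le\frac{1-\delta}2$. Then exchange the two measures and apply it to $A^c$ with $s=\sqrt\delta$. This yields

$$D(\mathbb P\|\mathbb Q)\ge\frac{1-\delta}2\cdot\frac d{24}\log m,\qquad D(\mathbb Q\|\mathbb P)\ge\Big(\frac{15}{16}-\frac1{\sqrt2}\Big)\frac12\log\frac1\delta\ge\frac19\log\frac1\delta.\qquad\square$$

**Proof of Theorem 1.** (1) Take $q\equiv\frac{1-h}2$. For a passive scheme, under either measure, $X_t$ has law $\Pi$ and is independent of $\theta$. Therefore

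$$\mathbb E_{\mathbb P}H=\mathbb E_{\mathbb Q}H=ndw\le\tfrac32n\varepsilon .$$

By Lemma 2, both divergences are at most $3nK\varepsilon h^2$. Since $\log\tau\le2\log m$, Lemma 3 gives

$$(1-\delta)d\log\tau+\log\tfrac1\delta\le96\,D(\mathbb P\|\mathbb Q)+9\,D(\mathbb Q\|\mathbb P)\le315\,nK\varepsilon h^2,$$

which proves (2).

(2) For $h=1$, take $q=\frac1m\mathbf 1_G$. Under $\mathbb P$ we have $Y_t=f_\theta(X_t)$. The corresponding factor in (5) equals $m$ at the $d$ hidden points, $\frac m{m-1}$ at the other $d(m-1)$ points of $G$, and $1$ outside $G$. Hence

$$D(\mathbb P\|\mathbb Q)=ndw\Big[\log m+(m-1)\log\frac m{m-1}\Big]\le\tfrac32n\varepsilon(\log m+1)\le\tfrac92n\varepsilon\log m.$$

Lemma 3 gives $(1-\delta)d\le216\,n\varepsilon$, which proves (3). $\square$

**Proof of Theorem 2.** Take $q\equiv\frac{1-h}2$. Each point of $\mathcal X$ is hidden with probability at most $1/m$, and under $\mathbb Q$ the queries are independent of $\theta$. Together with the trivial bound $H\le n$, this gives

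$$\mathbb E_{\mathbb P}H\le n,\qquad\mathbb E_{\mathbb Q}H\le\frac nm\le\frac{3n}{2\tau}.$$

By Lemmas 3 and 2,

$$(1-\delta)d\log\tau+\tau\log\tfrac1\delta\le96\,D(\mathbb P\|\mathbb Q)+9\tau\,D(\mathbb Q\|\mathbb P)\le(192+27)\,nKh^2,$$

which proves (4). $\square$

The proofs are now complete. We close with two extensions.

**Remark 2.** The proof of (3) uses $\delta<1/2$ only through $m^{-d/24}\le(1-\delta)/2$. So (3) holds for all $\delta\le1-2^{1-d/24}$.

**Remark 3.** The same bounds hold if $\widehat f_n$ may be any classifier, so they do not depend on our use of a smaller class than that of [13]. Let $\Delta$ count the points of $G$ where $\widehat f_n\ne f_\theta$, and use $A=\{\Delta<d/2\}$ in Lemma 3. As before, $\mathbb P(A^c)\le\delta$.

Under $\mathbb Q$, condition on the data. The rows contribute independently to $\Delta$. A row in which $\widehat f_n$ has $k$ ones contributes $k-1$ with probability $k/m$, and $k+1$ otherwise. Its factor in the conditional mean of $m^{-\Delta/2}$ is therefore

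$$a_k=m^{-(k+1)/2}\big(1+k(1-1/m)\big).$$

We have $a_0,a_1\le m^{-1/3}$, and $a_{k+1}/a_k\le\frac{3m-2}{(2m-1)\sqrt m}\le1$ for $k\ge1$. Markov's inequality gives $\mathbb Q(A)\le m^{d/4}m^{-d/3}=m^{-d/12}$. This is the bound in (7), and the rest of the argument is unchanged.
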